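# A Dichotomy for Fully Stochastic Controllers in Average Reward Dec-POMDPs with Positive Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation maximization for average reward decentralized POMDPs searches among fully stochastic finite state controllers. We ask whether this restriction loses reward when the controllers may be arbitrarily large. We give a dichotomy for any number of agents, assuming that all transition and joint observation probabilities are positive and that rewards may depend on a finite window of states and actions. If some agent can influence the observations of every other agent, however weakly, nothing is lost for any reward. Otherwise, there are rewards with optimal value one for which every fully stochastic controller earns almost zero. The two cases can be distinguished in time polynomial in the size of the probability tables. The negative case rests on a horizon-free entropy inequality for processes with memory and feedback.

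**Keywords:** Dec-POMDP, average reward, finite state controller, synchronization, hypercontractivity.

## 1 Introduction

Teams of robots or wireless devices often have to take turns. In a decentralized partially observable Markov decision process (Dec-POMDP) this looks easy, since all agents start together and each can count time steps. Pajarinen and Peltonen [15], however, formulate average reward planning with *fully stochastic* finite state controllers (FSCs), whose action and transition probabilities are all positive. The choice is natural. Multiplicative expectation maximization (EM) updates cannot move a zero probability, and in a unichain model the average reward does not depend on initial conditions.

Under discounting the restriction is harmless, because the value is continuous in the controller parameters. Under average reward, a fully stochastic counter eventually slips, and the agents lose the benefit of having started together. They might restore a common clock by signalling through their actions, or by watching the same world through noisy sensors. *When can sufficiently large fully stochastic controllers approach the optimal average reward?*

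We answer this for worlds with positive transition and joint observation probabilities. Call an agent a *leader* if it can influence the observations of every other agent. With a leader, fully stochastic FSCs approach the optimum for every finite-window reward. Without one, they earn at most $(2/m)^\alpha$ on the task of acting together once every $m$ steps, whose optimal value is one. The exponent $\alpha>0$ depends only on a lower bound on the world's probabilities.

Thus arbitrarily weak signalling is enough, while arbitrarily accurate but noisy sensing of a common state is not. To our knowledge, the cost of the restriction has not been characterized before.

## 2 Related Work

We discuss work on controllers, on synchronization, and on agreement without communication.

For *discounted Dec-POMDPs*, Bernstein et al. [3] show that FSCs approach the optimum and that a correlation device helps when memory is limited. Periodic FSCs [14] and non-stationary agent-state policies [16] also improve performance under a memory budget. The gap studied here persists at every memory size. For *average reward*, finite memory is near-optimal for one agent [8], and Chatterjee et al. [7] approximate values under a Doeblin condition in games with public signals. Neither setting involves private clocks.

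For *synchronization*, Massey and Mathys [13] determine the cost of unknown time offsets on a collision channel without feedback. Self-stabilizing clock protocols [12] assume message channels. Our controller borrows the idea of testing one's own statistics and re-randomizing on failure from Foster and Young [9] and Young [19]. Our notion of influence is a form of probabilistic interference [10].

For *agreement without communication*, the classical obstructions for independent samples are maximal correlation [18] and hypercontractivity [1]. Bogdanov and Mossel [4] use the latter to bound the probability of agreeing on many bits, as we do. The closest result is by Beigi and Gohari [2], who show that both obstructions survive adaptive use of independent no-signalling boxes. Caputo and Parisi [6] prove entropy factorization for spatially mixing nearest-neighbour Gibbs measures. These results do not cover our setting, where a hidden state links the time steps and feedback policies create dependence of unbounded range.

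## 3 Dec-POMDP

A **world** has $N$ agents, a finite state set $S$, and finite action and observation sets $A_i$ and $O_i$. Every $A_i$ contains at least two actions, named $0$ and $1$. At time $t\ge0$ the agents choose a joint action $a_t$. The next state and joint observation $(s_{t+1},o_{t+1})$ are drawn from the kernel
$$W(s',o\mid s,a)=P(s'\mid s,a)\,P(o\mid s',a).$$
We assume that the world is **positive**: all entries of $W$ are at least some $\delta\in(0,\frac12]$.

A *pure policy* maps an agent's own observation sequence to an action. A general policy is a pure policy drawn at random, independently of the other agents. An FSC, given by a start state and distributions $P(a_i\mid q_i)$ and $P(q_i'\mid q_i,o_i)$, defines such a policy by making all its random choices in advance. It is **fully stochastic** if these distributions have full support.

### 3.1 Average Reward

A **window reward** is a function $R$ with values in $[0,1]$, evaluated as $R_t=R(s_t,a_t,\dots,s_{t+m-1},a_{t+m-1})$ for some fixed $m$. It becomes an ordinary reward if a hidden register holding the last $m-1$ steps is added to the state. The register does not affect any observation, so window rewards let us vary the task while keeping the world fixed.

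The average reward of a joint policy is $J=\limsup_n \frac1n\sum_{t<n}E[R_t]$. Let $v^*(R)$ be its supremum over all joint policies. Let $v^+(R)$ be its supremum over fully stochastic FSCs of all sizes. Neither depends on the initial belief (for $v^*$, see Lemma 3).

For fully stochastic FSCs, the Markov chain of world and controller states has a positive transition matrix, so it converges to a unique stationary law. The value $v^+$ is also the supremum over all FSCs for which this chain is unichain, because a unique stationary law is continuous under perturbation.

### 3.2 Influence

The agents *wait* if all of them play $0$. Let $\mu$ be the stationary law of the state under waiting. After any history, waiting $L$ steps brings the law of the state within $(1-\delta)^L$ of $\mu$. Distances between laws are in total variation unless stated otherwise. Write $W_\mu(\cdot\mid a)=\sum_s\mu(s)W(\cdot\mid s,a)$.

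**Definition 1.** Let $s_0\sim\mu$. Agent $i$ *influences* a group of agents $G\not\ni i$ if there are a horizon $n$ and two pure joint policies $\pi^0,\pi^1$, differing only in the policy of $i$, under which the first $n$ observations of $G$ have different joint laws. We call $(\pi^0,\pi^1,n)$ an *experiment*. A group is *closed* if no outside agent influences it. A *leader* is an agent that influences each other single agent.

The law of a closed group's observations does not depend on the outsiders' policies, since these can be changed one at a time.

## 4 Planning with Fully Stochastic Controllers

The **pulse reward** $R^{(m)}$ has window $m$. It equals one if all agents play $1$ at the same step of the window and $0$ at its other steps, and zero otherwise. Deterministic counters modulo $m$ give $v^*(R^{(m)})=1$.

**Theorem 1.** *Consider a positive world.*

(a) *If it has a leader, then $v^+(R)=v^*(R)$ for every window reward $R$.*

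(b) *If it has no leader, then $v^+(R^{(m)})\le(2/m)^\alpha$ for all $m\ge2$, where $\alpha>0$ depends only on $\delta$.*

(c) *Given $W$ as an explicit table of rational numbers, the existence of a leader can be decided in polynomial time.*

We prove (b) in Section 4.1, (a) in Section 4.2, and (c) in the Appendix.

### 4.1 Analysis: No Common Clock without a Leader

We first find two disjoint closed groups. We then show that each forgets the other's past exponentially fast, and derive from this that they cannot agree on rare events.

**Lemma 1.** *A positive world without a leader has two disjoint nonempty closed groups.*

*Proof.* Let $H(j)$ consist of $j$ and all agents that influence $j$. Any $i\in H(j)\setminus\{j\}$ can send a bit to $j$ as follows. All agents repeatedly wait and then run an experiment for $i$ and $j$, with $i$ choosing its variant according to the bit. Some event in the observations of $j$ has different probabilities in the two variants. With long waits, its conditional probabilities given the earlier repetitions stay arbitrarily close to these two values. Its frequency therefore reveals the bit with arbitrarily small error.

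Suppose that $k\notin H(j)$ influences $H(j)$. Run the corresponding experiment, and then let the members of $H(j)$ send their observations to $j$, bit by bit. The two resulting joint policies differ only in the policy of $k$. If the decoding error is small enough, the decoded observations have different laws. Hence $k$ influences $j$, a contradiction. So $H(j)$ is closed, and consequently $i\in H(j)$ implies $H(i)\subseteq H(j)$.

Choose $j$ with $H(j)$ minimal under inclusion. Since $j$ is not a leader, $j\notin H(l)$ for some $l$. An agent $i\in H(j)\cap H(l)$ would give $j\in H(j)=H(i)\subseteq H(l)$. Thus $H(j)$ and $H(l)$ are disjoint. ∎

**Preliminary.** Write $x^t=(x_1,\dots,x_t)$. The next lemma adapts the Doeblin argument for hidden Markov filters [5]. Closedness is what prevents outsiders from storing old information and feeding it back later.

**Lemma 2.** *Fix a pure joint policy and let $s_0\sim\mu$. Let $X_t$ be the observation of a closed group $G$ at time $t$, and let $\omega_t=(s_t,o^t)$. With $\lambda=1-\delta^2$, for all $t<r$ and all $\omega_t$ consistent with $x^t$,*
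$$|P(x_r\mid x^{r-1},\omega_t)-P(x_r\mid x^{r-1})|\le\lambda^{r-1-t}.$$

*Proof.* Fix $x^r$. Put $F(\omega_t)=P(x_r\mid x^{r-1},\omega_t)$ and $\beta(\omega_t)=P(x_{t+1},\dots,x_{r-1}\mid\omega_t)$. For $t<r-1$, the number $F(\omega_t)$ is an average of $F(\omega_{t+1})$ over the successors consistent with $x_{t+1}$. The weights are proportional to $W(s_{t+1},o_{t+1}\mid s_t,a_t)\,\beta(\omega_{t+1})$.

Replace $W$ by $W_\mu$ in these weights. The new average is the conditional probability of $x_r$ given $x_{t+1},\dots,x_{r-1}$ when the world restarts from $\mu$ at time $t$ and the agents continue their policies after $o^t$. The continuation policies of $G$ are fixed by $x^t$. Those of the outsiders are irrelevant, since $G$ is closed. So the new average is a number $p_t$ that does not depend on $\omega_t$.

The entries of $W$ and $W_\mu$ lie in $[\delta,1]$, so each original normalized weight is at least $\delta^2$ times the new one. Hence $F(\omega_t)=\delta^2p_t+\lambda z$, where $z$ is a convex combination of values $F(\omega_{t+1})$. The oscillation of $F$ is at most one at time $r-1$, and thus at most $\lambda^{r-1-t}$ at time $t$. Finally, $P(x_r\mid x^{r-1})$ is an average of the values $F(\omega_t)$. ∎

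We now prove the entropy inequality. Here $D(\cdot\|\cdot)$ denotes relative entropy.

**Theorem 2.** *Let $P$ be the law of a finite-alphabet process $(X_t,Y_t)_{t\le n}$. Suppose that, for constants $\delta,\lambda\in(0,1)$ and $C_0\ge1$,*

(i) *$P(x_t,y_t\mid x^{t-1},y^{t-1})\ge\delta$ for all arguments;*

(ii) *$|P(x_r\mid x^{r-1},y^t)-P(x_r\mid x^{r-1})|\le C_0\lambda^{r-1-t}$ for all $t<r$, and likewise with $x$ and $y$ exchanged.*

*Then there is $\eta\in(0,1]$, depending only on $\delta,\lambda,C_0$, such that every law $Q$ on the same space satisfies*
$$D(Q_X\|P_X)+D(Q_Y\|P_Y)\le(2-\eta)\,D(Q\|P).$$

*Proof.* Denote the three divergences by $D_X$, $D_Y$ and $D$. By continuity, assume that $Q$ has full support. Put $f=Q_X/P_X$ and $g=Q_Y/P_Y$. The laws $fP$ and $gP$ satisfy
$$D(Q\|fP)+D(Q\|gP)=2D-D_X-D_Y. \tag{1}$$
We compare these two laws on blocks of length $K$, to be chosen later. Constants $C$ depend only on $\delta,\lambda,C_0$. Constants $C_K$ may also depend on $K$. Both may change from line to line.

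**Boundary terms.** Let
$$\zeta_t=E_P[f\mid x^t,y^t]\,/\,E_P[f\mid x^t].$$
Fix $(x^t,y^t)$. For $r>t$ set $\ell_r=P(x_r\mid x^{r-1},y^t)/P(x_r\mid x^{r-1})$ and $\Lambda_r=\ell_{t+1}\cdots\ell_r$, with $\Lambda_t=1$. The hypotheses give $|\ell_r^{\pm1}-1|\le C_0\lambda^{r-1-t}/\delta$. Hence $\Lambda_r\in[1/B,B]$, where $B=\exp(C_0/(\delta(1-\lambda)))$. Expanding the definition of $\zeta_t$ gives
$$\zeta_t=E_{Q_X}[\Lambda_n\mid x^t]\in[1/B,B],$$
where $y^t$ is held fixed as a parameter.

Let $\kappa_r(x^{r-1})$ be the divergence of $Q(X_r\mid x^{r-1})$ from $P(X_r\mid x^{r-1})$, so that $\sum_rE_Q\kappa_r=D_X$. The factor $\ell_r$ has mean one under $P(X_r\mid x^{r-1})$. Pinsker's inequality therefore yields
$$\big|E_{Q_X}[\Lambda_r-\Lambda_{r-1}\mid x^{r-1}]\big|\le C\lambda^{r-1-t}\sqrt{\kappa_r}.$$
Summing over $r$ and applying Cauchy–Schwarz,
$$(\zeta_t-1)^2\le U_t:=C\sum_{r>t}\lambda^{r-1-t}E_Q[\kappa_r\mid x^t],\qquad \sum_tE_QU_t\le CD_X. \tag{2}$$
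The bound $U_t$ depends on $x^t$ alone. We have $U_n=0$, and since $\zeta_0=1$ we may redefine $U_0=0$. Define $U'_t(y^t)$ symmetrically from $g$.

**One block.** Fix a block $(t,t']$ of length at most $K$, and fix $(x^t,y^t)$. Let $p_X$ and $q_X$ be the laws of the $X$-block under $P$ and $Q$, conditioned on $x^t$ only. Put
$$\rho_X=q_X/p_X,\qquad\tilde\rho_X=\rho_X\,\zeta_{t'}/\zeta_t.$$
Conditioned on $(x^t,y^t)$, the joint block law under $fP$ has density $\tilde\rho_X$ with respect to that under $P$. Define $p_Y,q_Y,\rho_Y,\tilde\rho_Y$ symmetrically.

Let $h^2$ be the squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ between the conditional joint block laws under $fP$ and $gP$. By (i), every joint block has conditional $P$-probability at least $\delta^K$. Thus, at every joint block,
$$\big(\sqrt{\tilde\rho_X}-\sqrt{\tilde\rho_Y}\big)^2\le\delta^{-K}h^2. \tag{3}$$
We claim that
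$$D(q_X\|p_X)\le C_Kh^2+C\big(U_t+E_Q[U_{t'}\mid x^t]+U'_t+E_Q[U'_{t'}\mid y^t]\big). \tag{4}$$

Suppose first that $\rho_X>4B^4$ at some $X$-block. Pair it with a $Y$-block where $\rho_Y\le1$. At this pair $\tilde\rho_X>4B^2$ and $\tilde\rho_Y\le B^2$, so (3) gives $h^2\ge\delta^K$. Since $D(q_X\|p_X)\le K\log(1/\delta)$, the claim follows.

Otherwise $\rho_X\le4B^4$ everywhere. Let $\bar E$ denote expectation under the *product* law $p_X\otimes p_Y$. Then
$$D(q_X\|p_X)\le\bar E(\rho_X-1)^2\le C\,\bar E(\sqrt{\rho_X}-1)^2\le C\,\bar E(\sqrt{\rho_X}-\sqrt{\rho_Y})^2.$$
The last step uses independence and $\bar E\sqrt{\rho_Y}\le1$. By (2),
$$(\sqrt{\rho_X}-\sqrt{\tilde\rho_X})^2\le B^2\rho_X(\zeta_{t'}-\zeta_t)^2\le2B^2\rho_X(U_t+U_{t'}).$$
Moreover $\bar E[\rho_XU_{t'}]=E_Q[U_{t'}\mid x^t]$, and the same statements hold for $Y$. The triangle inequality and (3) now give (4).

**Summing over blocks.** Add (4) to its counterpart for $Y$ and take the $Q$-expectation. Sum over the blocks $(t,t+K]\cap(0,n]$ for $-K<t<n$. Every time step lies in exactly $K$ blocks, so by the chain rule the left sides sum to $K(D_X+D_Y)$.

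Each time other than $0$ and $n$ is an endpoint of at most two blocks. By (2), the boundary terms sum to at most $C(D_X+D_Y)$.

Squared Hellinger distance is at most relative entropy. So $h^2$ is at most twice the sum of the divergences of the conditional block law under $Q$ from those under $fP$ and $gP$. The chain rule and (1) give
$$K(D_X+D_Y)\le C_K(2D-D_X-D_Y)+C(D_X+D_Y).$$
Choose $K\ge C+1$, and assume $C_K\ge1$. Rearranging proves the theorem with $\eta=2/(1+C_K)$. ∎

*Proof of Theorem 1(b).* Let $G,G'$ be the groups of Lemma 1, with observations $X,Y$, and let $s_0\sim\mu$. Under any pure joint policy, positivity gives (i) and Lemma 2 gives (ii) with $C_0=1$.

Let $\mathcal E$ and $\mathcal E'$ be events determined by the actions of $G$ and $G'$, respectively. If they intersect with positive probability, apply Theorem 2 to $Q=P(\cdot\mid\mathcal E\cap\mathcal E')$. Here $D=-\log P(\mathcal E\cap\mathcal E')$, $D_X\ge-\log P(\mathcal E)$ and $D_Y\ge-\log P(\mathcal E')$. With $\alpha=\eta/(2-\eta)\le1$, we obtain
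$$P(\mathcal E\cap\mathcal E')\le\big(P(\mathcal E)P(\mathcal E')\big)^{(1+\alpha)/2}. \tag{5}$$

This extends to randomized policies. By closedness, the probability of $\mathcal E$ given all the pure policies depends only on those of $G$, and similarly for $\mathcal E'$ and $G'$. These two conditional probabilities are therefore independent, and Jensen's inequality gives (5).

Now fix fully stochastic FSCs and agents $i\in G$, $j\in G'$. Pattern $c\in\{1,\dots,m\}$ is the action string of length $m$ with $1$ at position $c$ and $0$ elsewhere. Let $e_c$ and $e'_c$ be its stationary probabilities for $i$ and $j$. Then $\sum_ce_c\le1$. Two occurrences of pattern $c$ are more than $\max(c-1,m-c)$ steps apart, so $e_c\le2/m$. The same holds for $e'_c$. Applying (5) to a window whose starting time tends to infinity gives
$$J\le\sum_c(e_ce_c')^{(1+\alpha)/2}\le(2/m)^\alpha\sum_c\sqrt{e_ce'_c}\le(2/m)^\alpha.\qquad∎$$

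Only the existence of a limiting distribution was used. The bound therefore holds from $s_0\sim\mu$ for all FSCs with an aperiodic chain, including multichain ones. Other initial beliefs cost at most a factor $1/\delta$, since $\mu(s)\ge\delta$. The loss thus applies to the controller classes behind both the EM method and the nonlinear program of [15].

### 4.2 A Self-Synchronizing Controller

We now assume that agent $i$ is a leader. It cannot simply announce the time, because its experiments may need helpers that are already synchronized. Instead, we show that a generic near-optimal periodic policy makes every clock error detectable.

**Preliminary.** A **$T$-schedule** $\sigma$ gives each agent $k$ an action distribution $\sigma_k(\cdot\mid c,w)$. Here $c=t\bmod T$ is a counter and $w$ is a buffer of the agent's last $T$ observations. For $\varphi\in\mathbb Z_T^N$, the shifted schedule is $\sigma^\varphi_k(\cdot\mid c,w)=\sigma_k(\cdot\mid c+\varphi_k,w)$.

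Sampled at multiples of $T$, the state and the buffers form a Markov chain. Its transition probabilities are polynomial in $\sigma$ and at least $\delta^T$. Its stationary law is therefore a rational function of $\sigma$ without poles on the set of schedules. Let $\nu_j(\sigma)$ be the marginal of this law on the buffer of $j$. The average reward $J(\sigma)$ is continuous in $\sigma$ and independent of initial conditions.

**Lemma 3.** *For every initial belief, the largest average reward of a $T$-schedule tends to $v^*$ as $T\to\infty$.*

*Proof.* Let $V_n(b)$ be the largest expectation of $R_0+\dots+R_{n-1}$ from belief $b$, and let $\bar V_n=\max_sV_n(s)$. Conditioning on the entire past at multiples of $n$ shows that $v^*\le\bar V_n/n$.

Since $W(\cdot\mid s,a)\ge\delta W_\mu(\cdot\mid a)$, the first transition from any state is a mixture in which the transition from $\mu$ has weight $\delta$. Hence $\bar V_n\le1+\delta V_n(\mu)+(1-\delta)\bar V_n$, which gives $V_n(\mu)\ge nv^*-1/\delta$.

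In each period, wait $L=\lfloor\sqrt T\rfloor$ steps and then run an optimal pure policy for $V_n(\mu)$, where $n=T-L-m+1$. This earns at least $nv^*-1/\delta-n(1-\delta)^L$ per period. ∎

**Lemma 4.** *Suppose that $i$ influences $j$. For all large $T$ and every $\varphi$ with $\varphi_j=0\ne\varphi_i$, we have $\nu_j(\sigma^\varphi)\ne\nu_j(\sigma)$ on a dense open set of $T$-schedules.*

*Proof.* Both sides are rational in $\sigma$, so it suffices to exclude that they agree identically. If they do, iteration gives $\nu_j(\sigma^{l\varphi})=\nu_j(\sigma)$ for all $l\ge1$ and all $\sigma$. Every nontrivial subgroup of $\mathbb Z_T$ meets $[T/3,T/2]$. Choose $l$ with $l\varphi_i\bmod T$ in this interval.

Take an experiment $(\pi^0,\pi^1,n)$ in which the two laws of the observations of $j$ are at distance $\gamma_0>0$, and let $T\ge2n$. Let $\sigma[b]$ wait for $T-n$ steps and then run $\pi^b$ for $n$ steps. The laws of the last $n$ observations under $\nu_j(\sigma[0])$ and $\nu_j(\sigma[1])$ are at distance at least $\gamma_0-2(1-\delta)^{T-n}$.

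Under both shifted schedules $\sigma[b]^{l\varphi}$, agent $i$ plays $0$ during the $\lfloor T/3\rfloor$ steps before each multiple of $T$. The other agents' rules do not depend on $b$ and use at most the last $n$ observations. On that interval, the state and the last $n$ joint observations therefore follow the same Markov kernels for both $b$. All $n$-step transition probabilities are at least $\delta^n$. So the two laws above are also at distance at most $(1-\delta^n)^{\lfloor T/(3n)\rfloor}$. For large $T$ this is a contradiction. ∎

*Proof of Theorem 1(a).* Fix $\epsilon\in(0,1)$. By Lemmas 3 and 4, there are $T$, a $T$-schedule $\sigma$ and $\gamma>0$ such that $J(\sigma)\ge v^*-\epsilon$ and
$$\|\nu_j(\sigma^\varphi)-\nu_j(\sigma)\|\ge2\gamma\quad\text{whenever }\varphi_j=0\ne\varphi_i. \tag{6}$$

**The controller.** Each agent stores its own counter and buffer and acts by $\sigma$. Each follower $j\ne i$ also has a separate timer that divides time into epochs of $LT$ steps. During an epoch it records a histogram of the $L$ buffers seen at counter value $0$. At the end of the epoch its test *fires* if the empirical law is more than $\gamma$ away from $\nu_j(\sigma)$. It then adds a uniform random *jump* from $\mathbb Z_T$ to its counter. In either case it clears the histogram. This is an FSC.

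A follower is *aligned* if its counter equals the leader's. Consider the process with jumps switched off. A test on a complete epoch *errs* if it fires although all followers are aligned, or fails to fire although its owner is misaligned. By (6) and the ergodic theorem, the error probability is at most some $\epsilon_L\to0$ as $L\to\infty$, uniformly over initial states. Assume $\epsilon_L\le\frac12$.

**Recovery.** Draw all jumps in advance, independently, to be used only if the corresponding test fires. A *round* is an interval of $LT$ steps, and contains one test of each follower. Put $p=T^{-2N}/2$.

Start from any state of the world and the controllers, and suppose that $j$ is misaligned. With probability at least $T^{-2N}$, all jumps drawn for the next two rounds are zero, except that the second jump of $j$ is the one that aligns it. Given this event, the process is jump-free until the second test of $j$. That test uses a complete epoch, so it fires with probability at least $\frac12$. Hence the number of misaligned followers decreases over two rounds with probability at least $p$. If it is already zero, it stays zero with probability at least $p$.

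Group the rounds into *attempts* of $2N$ rounds. An attempt *succeeds* if all followers are aligned after its first $2(N-1)$ rounds and all jumps drawn for its last two rounds are zero. Given the past, this has probability at least $p^N$. Choose $k$ with $(1-p^N)^k\le\epsilon$, and let $M=\lceil2Nk/\epsilon\rceil$. Neither number depends on $L$.

**Persistence.** Condition on a given attempt being the first success. This event depends only on the history before its last two rounds and on the jumps drawn for those rounds. From the start of those two rounds, the process can therefore be coupled with an aligned jump-free process. The two agree until a test on a complete epoch errs. Within $M$ rounds, this has probability at most $NM\epsilon_L$.

The first $k$ attempts contain a success with probability at least $1-\epsilon$, and they occupy at most a fraction $\epsilon$ of the first $M$ rounds. The expected reward per step over these $M$ rounds is thus at least $J(\sigma)-2\epsilon-o(1)$ as $L\to\infty$, uniformly over initial states. Fix $L$ so that this is at least $v^*-4\epsilon$.

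**Full support.** Mix every action and transition distribution with the uniform distribution, with weight $\xi>0$. The expected reward over $M$ rounds is continuous in $\xi$, and there are finitely many initial states. For small $\xi$ it is at least $v^*-5\epsilon$ per step from each of them. Applying this to consecutive stretches of $M$ rounds gives $J\ge v^*-5\epsilon$. ∎

## 5 Examples

**Channel access with recharging.** Two devices observe nothing. They earn one when exactly one of them transmits and that device was silent in the previous step. Alternation gives $v^*=1$. Under fully stochastic FSCs, the two action processes are independent and asymptotically stationary. If their transmission rates are $p_1$ and $p_2$, then
$$J\le\min(p_1,1-p_1)(1-p_2)+\min(p_2,1-p_2)(1-p_1)\le\tfrac12.$$
Counters that rarely slip approach this bound, so $v^+=\frac12$.

Now give the second device a binary carrier sensor that reports the first device's action correctly with probability $\frac12+\theta$. For every $0<\theta<\frac12$ the first device is a leader, and $v^+=1$.

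**A shared beacon.** Suppose that two agents see the same fresh fair coin at each step. Neither influences the other. They can nevertheless reset their counters modulo $m$ whenever the last $L$ flips are heads. This controller is unichain and earns at least $1-m2^{-L}$ on the pulse reward, so $v^+(R^{(m)})=1$. Positivity therefore cannot be dropped from Theorem 1(b).

If each agent's copy of the coin is flipped independently with any fixed probability in $(0,\frac12)$, the world becomes positive, and $v^+(R^{(m)})\to0$ as $m\to\infty$.

## 6 Conclusions

In a positive world, fully stochastic controllers approach the optimal average reward for every window reward exactly when some agent can influence all the others. This condition can be checked before planning. When it fails, there are tasks on which neither more memory nor better optimization helps. Deterministic counters with a common start then restore near-optimality (Lemma 3), which gives an average reward justification for the periodic controllers of [14].

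The dichotomy classifies worlds. It does not determine the loss for a particular reward in a world without a leader. We have also not optimized the exponent $\alpha$ or the size of the synchronizing controller.

## Appendix: Finding a Leader in Polynomial Time

We prove Theorem 1(c) by deciding, for each pair $i\ne j$, whether $i$ influences $j$. The method combines the sequence form of policies [11] with Tzeng's linear span algorithm [17]. Let $A$ and $O$ be the joint action and observation sets, and let $W_{a,o}$ be the matrix with entries $W(s',o\mid s,a)$.

**Multilinear form.** Fix a horizon $n$. Let $z_k$ be an action-observation history of agent $k$. Represent a pure policy by the indicator $\chi_k(z_k)$ that the actions in $z_k$ follow it. The probability of $z_j$ is $\chi_j(z_j)\Phi$, where
$$\Phi=\sum_{(z_k)_{k\ne j}}\mu^{\top}W_{a_0,o_1}\cdots W_{a_{n-1},o_n}\mathbf 1\prod_{k\ne j}\chi_k(z_k).$$
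Every $z_j$ follows some pure policy. So $i$ influences $j$ exactly when $\Phi\ne0$ for some $n$ and $z_j$, with $\chi_i$ replaced by a difference of two policy indicators.

**Deviations.** Given a history prefix $h$ of $t<n$ steps and an action $a\ne0$, define the *deviation*
$$1[z_k\text{ begins with }h]\;\big(1[a_{k,t}=a]-1[a_{k,t}=0]\big)\;1[\text{all later actions are }0].$$
It is the difference of the indicators of two policies that differ at a single decision. Conversely, any pure policy is obtained from the all-zero policy by installing its nonzero decisions one at a time, in order of time. Each installation adds a deviation to the indicator. By multilinearity, it suffices to test $\Phi$ with a deviation for $i$, and with a deviation or the all-zero policy for every other $k\ne j$.

For these choices $\Phi=\mu^\top Z_1\cdots Z_n\mathbf 1$, where each *step matrix* $Z_t$ is a signed sum of matrices $W_{a,o}$. At each step an agent is in one of three modes:

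- *Tracked:* its action and observation are specified.
- *Deviating:* we take a specified action minus action $0$, and sum over its observation.
- *Idle:* it plays $0$, and we sum over its observation.

Agent $j$ is always tracked. An agent with a deviation is tracked, then deviates once, and is then idle. The remaining agents are always idle.

**Algorithm.** For each set $U\not\ni j$ of agents that have yet to deviate, maintain a space $\mathcal B_U$ of row vectors in $\mathbb R^S$. Initially $\mathcal B_U$ is spanned by $\mu^\top$ if $i\in U$, and is zero otherwise. For $U'\subseteq U$, add $\mathcal B_UZ$ to $\mathcal B_{U'}$ for every step matrix $Z$ in which $U'\cup\{j\}$ is tracked, $U\setminus U'$ deviates, and the rest are idle. Repeat until no space grows.

At termination, $\mathcal B_\emptyset$ is the span of all the vectors $\mu^\top Z_1\cdots Z_n$ described above, over all $n$. Hence $i$ influences $j$ exactly when $\mathcal B_\emptyset$ contains a vector with nonzero coordinate sum.

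The total dimension is at most $2^N|S|$, and there are at most $3^N|A||O|$ step matrices. Both are polynomial in the table size, since $2^N\le|A|$. If the products themselves are kept as basis vectors, each has at most $2^N|S|$ matrix factors and so has polynomial bit length. The algorithm therefore runs in polynomial time. ∎
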